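# DUALITY FOR CONTINUOUS RATIONAL AND UNRAMIFIED HOMOGENEOUS PROGRAMS

Claude

*Autonomous unpublished manuscript*

A concave program with linear constraints can have a duality gap even when its objective is homogeneous and continuous on the non-negative orthant. The familiar examples contain a square root, and we ask whether something of the kind is necessary. It is. One consequence of our main theorem is that a feasible program of this type has no gap if its objective is a rational function, and that Lagrange multipliers then exist whenever the value is finite. No constraint qualification is needed.

We use the setting of Eisenberg [6]. Let $A$ be an $m\times n$ matrix.

**Assumption A₁.** The functions $\phi:R^m_+\to R$ and $\psi:R^n_+\to R$ are continuous and positively homogeneous, $\phi$ is concave, and $\psi$ is convex.

One maximizes $\phi$ on $X$ and minimizes $\psi$ on $Y$, where

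$$
\begin{aligned}
X&=\{x\in R^m_+ \mid xAy\le\psi(y)\ \text{ for all } y\in R^n_+\},\\
Y&=\{y\in R^n_+ \mid xAy\ge\phi(x)\ \text{ for all } x\in R^m_+\}.
\end{aligned}\tag{1}
$$

We are concerned with the equality\*

$$\sup_{x\in X}\phi(x)=\inf_{y\in Y}\psi(y).\tag{2}$$

In [6] it is proved, with both extrema attained, under recession or closedness conditions. The one counterexample given there uses the rational function $\xi\eta/(\xi+\eta)$. Its supremum is not attained, but (2) still holds.

---

\* We put $\sup\emptyset=-\infty$ and $\inf\emptyset=+\infty$. Polyhedra are non-empty, closed and convex, and may be unbounded.

---

To see how (2) can fail, take

$$m=3,\quad n=2,\quad xA=(x_1,x_3),\quad \psi(y)=y_2,\quad 
\phi(x)=\frac{x_3\,\omega(x_1,x_2)}{x_3+\omega(x_1,x_2)},\tag{3}$$

with $0/0=0$. Here $\omega:R^2_+\to R_+$ is any continuous, concave, positively homogeneous function such that

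$$\omega(0,x_2)=0,\qquad \lim_{x_2\to\infty}\omega(x_1,x_2)=\infty\quad\text{for } x_1>0.\tag{4}$$

Then A₁ holds, $X=\{x\ge0\mid x_1=0,\ x_3\le1\}$, and $\phi=0$ on $X$. Since $\phi\le x_3$, and $\phi\to x_3$ when $x_1>0$ and $x_2\to\infty$, we have $Y=\{y\ge0\mid y_2\ge1\}$. So the two sides of (2) are $0$ and $1$. The choice $\omega=\sqrt{x_1x_2}$ gives a homogeneous form of a standard example (see [10], §30). In that case $\phi$ is analytic inside the orthant and zero on its boundary.

We shall exclude this behavior by a condition on exponents. Recall (see [3]) that sets and functions defined from semialgebraic ones by first-order formulas are semialgebraic. Also, a semialgebraic function of $t$ is given, for small $t>0$, by a convergent Puiseux series $\sum_{j\ge j_0}c_jt^{j/k}$. Let $\mathcal M$ be the field of those semialgebraic germs at $t=0+$ whose series contain only integer exponents.

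An *arc* in a polyhedron $P$ is a curve $\gamma(t)$, possibly unbounded, which has coordinates in $\mathcal M$ and lies in $P$ for small $t>0$. Call $f:P\to R$ *unramified* if it is continuous and semialgebraic and $f\circ\gamma\in\mathcal M$ for every arc $\gamma$ in $P$. This is a one-sided variant of Kurdyka's arc-analyticity [8].

**Assumption U.** The functions $\phi$ and $\psi$ are unramified.

Polynomials are unramified, and the class is evidently closed under sums, products, finite maxima and minima, composition, and restriction to smaller polyhedra. Theorem 5 will show that it contains every continuous function made of finitely many rational pieces, as well as Euclidean norms and the ordered eigenvalues of a symmetric matrix. We prove that A₁ and U imply (2) for every $A$, unless $X$ and $Y$ are both empty. Conversely, any continuous semialgebraic function outside the class can be used to build a gap.

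Duality without a strict feasibility condition is known for several other classes. These include polyhedral and piecewise linear-quadratic programs ([10], §20; [12], Chapter 11), faithfully convex programs [11], separable and weakly analytic programs [13], and certain extended monotropic programs [2]. Abstract necessary and sufficient conditions, in terms of closures of sums of approximate subdifferentials, are given in [4]. To our knowledge, continuous rational functions have not been treated.

Example (3) shows that analyticity inside each face of the orthant cannot account for the result. Nor can one always extend the functions beyond the orthant and apply an interior point condition. Indeed, let $h(s,t)=s^5/D$ on $R^2_+$, where $D=s^3+t$ and $h(0,0)=0$. This function is continuous, since $0\le h\le s^2$. It is convex, since in the open quadrant $h_{tt}>0$ and the Hessian determinant is $s^8D^{-4}(15-12s^3/D)>0$. But $h_t(s,0)=-1/s$. Hence, with $|y|=y_1+y_2+y_3$, the rational function

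$$\psi(y)=|y|\,h\!\left(\frac{y_1}{|y|},\frac{y_2}{|y|}\right)$$

is as in A₁ and has no finite convex extension to a neighborhood of $(0,0,1)$.

Four lemmas are needed. The first shows that integer exponents survive passage to a limit.

**Lemma 1.** Let $w(t,\sigma)$ be semialgebraic. Suppose that, for each small $t>0$, it is defined for all sufficiently small $\sigma>0$ and has a finite limit $w_0(t)$ as $\sigma\to0+$. Then the germ $w(t,t^N)$ is defined for all large integers $N$. If it lies in $\mathcal M$ for all large $N$, then $w_0\in\mathcal M$.

**Proof.** The function $w_0$ is semialgebraic. Fix a positive integer $M$. Let $\delta(t)$ be the supremum of those $\delta\in(0,1]$ for which $w(t,\sigma)$ is defined and $|w(t,\sigma)-w_0(t)|\le t^M$ whenever $0<\sigma<\delta$. Then $\delta(t)$ is positive and semialgebraic. If $N$ exceeds its leading exponent, then $t^N<\delta(t)$ for small $t$, and so

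$$w_0(t)=w(t,t^N)+O(t^M).$$

Under the last hypothesis, the series of $w_0$ therefore has no fractional exponent below $M$. Since $M$ is arbitrary, $w_0\in\mathcal M$. q.e.d.

We recall some facts from [10], Theorems 8.5–8.7. Let $f$ be continuous and convex on a polyhedron $P$, and let $u\ne0$ be a recession direction of $P$. The *slope* of $f$ along $u$ is $\lim_{\lambda\to\infty}f(x+\lambda u)/\lambda$, and it does not depend on $x\in P$. If it equals $c$, then $f(x+\lambda u)\le f(x)+\lambda c$ for $\lambda>0$. The function is non-increasing along $u$ exactly when $c\le0$, and these $u$ are the recession directions of each non-empty set $\{f\le\alpha\}$. The corresponding statements hold for concave functions.

We write

$$f_u(x)=\lim_{\lambda\to\infty}f(x+\lambda u)\quad(x\in P+Ru),\qquad P_u=(P+Ru)\cap u^\perp .$$

The function $f_u$ is constant on lines parallel to $u$, and $P_u$ is a polyhedron of dimension $\dim P-1$.

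In (3), with $u=(0,1,0)$, the limit $\phi_u$ is discontinuous at $x_1=0$, $x_3>0$. The next lemma, which is the main step of the paper, says that such a discontinuity requires a fractional exponent.

**Lemma 2.** Let $f$ be convex and unramified on $P$, with slope zero along $u$. Then $f_u$ is finite, convex and unramified on $P+Ru$. In particular, it is continuous.

**Proof.** For $x\in P+Ru$, the germ $f(x+u/t)$ lies in $\mathcal M$ and is $o(1/t)$, so it has a finite limit. Thus $f_u$ is finite, and it is clearly convex and semialgebraic. If $\gamma$ is an arc in $P+Ru$, then Lemma 1, applied to $w(t,\sigma)=f(\gamma(t)+u/\sigma)$, gives $f_u\circ\gamma\in\mathcal M$.

It remains to prove continuity. A finite convex function on a polyhedron is upper semicontinuous ([10], Theorems 10.2 and 20.5). It is lower semicontinuous if it is continuous on every segment ([10], Theorem 7.5). So it suffices to show that $f_u(x+se)\to f_u(x)$ as $s\to0+$, whenever $x$ and $x+e$ lie in $P+Ru$. After a translation along $u$ we may suppose that both points lie in $P$. Put

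$$g(s,\lambda)=f(x+se+\lambda u),\qquad g_\infty(s)=f_u(x+se)\qquad(0\le s\le1,\ \lambda\ge0).$$

Then $g$ is continuous and jointly convex, and it decreases to $g_\infty$ as $\lambda\to\infty$. By convexity, $\beta'=g_\infty(0+)$ is finite and at most $\beta=g_\infty(0)$. Suppose that $\beta'<\beta$. We shall rescale $s$ so that part of this jump becomes visible.

Let $\beta'<\alpha<\beta$. We have $g(0,\lambda)>\alpha$ for all $\lambda$. For each small $s>0$, we have $g(s,\lambda)<\alpha$ once $\lambda$ is large. Hence the least solution $s_\alpha(\lambda)$ of $g(s,\lambda)=\alpha$ exists for large $\lambda$, is positive, and tends to zero. It is semialgebraic in $\lambda$, so

$$s_\alpha(\lambda)=(c_\alpha+o(1))\,\lambda^{-b_\alpha},$$

where $c_\alpha>0$ and $b_\alpha$ is a positive rational number. There are uncountably many $\alpha$, so two distinct values $\alpha_1,\alpha_2$ have the same exponent $b$. Define

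$$H(z)=\lim_{\lambda\to\infty}g(z\lambda^{-b},\lambda),\qquad z>0.\tag{5}$$

For fixed $\lambda_0$ and large $\lambda$, the expression in (5) lies between $g_\infty(z\lambda^{-b})$ and $g(z\lambda^{-b},\lambda_0)$. Its limit points therefore lie in $[\beta',\beta]$. Since it is semialgebraic in $\lambda$, the limit exists. Thus $H$ is well defined and bounded. It has three further properties.

i) *$H$ is not constant.* The functions of $z$ in (5) are convex, so the convergence is uniform on compact subsets of $(0,\infty)$ ([10], Theorem 10.8). Taking $z=\lambda^bs_{\alpha_i}(\lambda)$ gives $H(c_{\alpha_i})=\alpha_i$ for $i=1,2$.

ii) *$H(z)=H(0+)+O(z)$ as $z\to0+$.* Write $b=j/k$ with positive integers $j,k$, and put $w(t,\sigma)=g(t\sigma^j,\sigma^{-k})$. This tends to $H(t)$ as $\sigma\to0+$. Moreover, $w(t,t^N)$ is the value of $f$ on the arc $x+t^{1+jN}e+t^{-kN}u$, and so lies in $\mathcal M$. By Lemma 1, $H\in\mathcal M$. Since $H$ is bounded, its series has no negative exponents.

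iii) *The function $K(r)=H(r^{1+b})$ is convex on $(0,\infty)$.* Replacing $\lambda$ by $r\lambda$ in (5) gives

$$K(r)=\lim_{\lambda\to\infty}g(r\lambda^{-b},r\lambda),$$

and each function on the right is convex in $r$.

By (ii), $K(r)=K(0+)+o(r)$, because $b>0$. With (iii), this shows that $K$ is non-decreasing. A bounded, non-decreasing convex function on $(0,\infty)$ is constant, which contradicts (i). Hence $\beta'=\beta$. q.e.d.

Lemma 2 lets us remove recession directions one at a time without leaving the class. Inductions of this kind are familiar from convex polynomial programming and facial reduction (see [1] and [5]). Ours ends in the following known situation (compare [10], Theorem 37.3).

**Lemma 3.** Let $P,Q$ be polyhedra, and let $L:P\times Q\to R$ be continuous, concave in $x$ and convex in $y$. Suppose that $P$ has no recession direction $u\ne0$ along which all the functions $L(\cdot,y)$ are non-decreasing. Then some $x_0\in P$ satisfies

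$$\inf_{y\in Q}L(x_0,y)=\inf_{y\in Q}\sup_{x\in P}L(x,y).$$

**Proof.** Call the right side $d$. We may suppose $d>-\infty$. Consider the closed convex sets $C(y,\alpha)=\{x\in P\mid L(x,y)\ge\alpha\}$, for $y\in Q$ and real $\alpha<d$.

These sets have the finite intersection property. Otherwise, for some $\alpha<d$, a finite system $L(x,y_i)>\alpha$ would have no solution in $P$. By [7], Theorem 1, some convex combination $\sum\theta_iL(\cdot,y_i)$ would then be at most $\alpha$ on $P$. So would $L(\cdot,\sum\theta_iy_i)$, giving $d\le\alpha$.

The recession cones of the sets $C(y,\alpha)$ meet only in $0$. By compactness of the unit sphere, finitely many of them already do so. Thus some finite intersection of the sets is compact, and all the sets have a common point $x_0$. q.e.d.

**Lemma 4.** Let $\ell$ be a polynomial which is convex and non-negative on a polyhedron $Q$, and let $Q'=\{y\in Q\mid\ell(y)=0\}$.

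i) If $Q'$ is empty, then $\inf_Q\ell>0$. Otherwise $Q'$ is a polyhedron.

ii) If $Q'$ is non-empty and $f$ is convex and unramified on $Q$, then

$$\lim_{\lambda\to\infty}\ \inf_Q\,(f+\lambda\ell)=\inf_{Q'}f.\tag{6}$$

iii) If in addition $\ell$ is affine, the limit in (6) is reached at a finite $\lambda$.

**Proof.** Suppose $\ell$ is non-increasing along a recession direction $u\ne0$ of $Q$. For $y\in Q$, the polynomial $\ell(y+\mu u)$ is bounded for $\mu\ge0$, and hence is constant in $\mu$. So $\ell$ is convex on $Q_u$ and takes the same values there as on $Q$. After finitely many such replacements its level sets are compact. Thus $\ell$ attains its infimum, which gives the first assertion of (i). If $Q'$ is non-empty, it is a convex set on which $\ell$ vanishes. Then $\ell$ vanishes on its affine hull, and $Q'=Q\cap\operatorname{aff}Q'$ is a polyhedron.

For (ii) and (iii), put $v=\inf_{Q'}f$. The infimum on the left of (6) is non-decreasing in $\lambda$ and at most $v$, so we may suppose $v$ finite.

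Suppose that $f$ and $\ell$ are both non-increasing along some $u\ne0$. Then $\ell$ is constant along $u$, so $u$ is a recession direction of $Q'$. Since $f\ge v$ on $Q'$, the slope of $f$ along $u$ is zero. By Lemma 2 we may replace $(Q,f)$ by $(Q_u,f_u)$. This changes neither $v$ nor any of the numbers $\inf(f+\lambda\ell)$. After finitely many steps no such $u$ remains, and we call the problem *reduced*.

In a reduced problem, Lemma 3 applies to $-f(y)-\lambda\ell(y)$ on $Q\times R_+$. It gives $y_0\in Q$ with

$$\sup_{\lambda\ge0}\,[f(y_0)+\lambda\ell(y_0)]=\sup_{\lambda\ge0}\ \inf_Q\,(f+\lambda\ell)\le v.$$

Hence $\ell(y_0)=0$ and $f(y_0)=v$, and (ii) follows.

We first prove (iii) when $Q$ is a cone, $f$ is positively homogeneous and $\ell$ is linear. Here $v=0$, and the reduction preserves these hypotheses. In the reduced problem $f>0$ on $Q'\setminus\{0\}$, since a zero there would be a direction of slope zero for both $f$ and $\ell$. So $\ell$ is positive on the compact set $\{y\in Q\mid\|y\|=1,\ f(y)\le0\}$. It follows that $f+\lambda\ell\ge0$ on $Q$ for large $\lambda$.

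In the general case, reduce the problem and take $y_0$ as above. Let $Q_0$ be the intersection of $Q$ with a cube centered at $y_0$. On the polyhedral cone $\{(\tau y,\tau)\mid y\in Q_0,\ \tau\ge0\}$ define

$$\tilde f(\tau y,\tau)=\tau\,(f(y)-v),\qquad \tilde\ell(\tau y,\tau)=\tau\,\ell(y).$$

The function $\tilde f$ is convex and positively homogeneous. It is continuous because $f$ is bounded on $Q_0$, and unramified because $\mathcal M$ is a field. Also, $\tilde\ell$ is linear and non-negative, and $\tilde f\ge0$ where $\tilde\ell=0$. The homogeneous case gives $\lambda\ge0$ with $f+\lambda\ell\ge v$ on $Q_0$. Equality holds at $y_0$, which is therefore a local minimum point of the convex function $f+\lambda\ell$ on $Q$, and hence a global one. q.e.d.

We now state the duality theorem, together with a version that needs no homogeneity. A function is called *piecewise polynomial* (or *piecewise linear*) if at each point it agrees with a member of a fixed finite list of polynomials (or linear functions).

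**Theorem 1.** Let A₁ and U hold.

I) If at least one of $X$, $Y$ is non-empty, then (2) holds.

II) Let both be non-empty. If $\phi$ is piecewise linear, the supremum in (2) is attained. If $\psi$ is piecewise linear, the infimum is attained.

**Theorem 2.** Let $\phi$ and $\psi$ be unramified on polyhedra $P$ and $Q$ respectively, and let $B$ be a polynomial. Suppose that

$$L(x,y)=\phi(x)+\psi(y)-B(x,y)$$

is concave in $x$ and convex in $y$ on $P\times Q$. Put $p=\sup_P\inf_QL$ and $d=\inf_Q\sup_PL$.

I) We have $p=d$, unless $p=-\infty$ and $d=+\infty$.

II) If $p$ is finite, $\phi$ is piecewise polynomial and $B$ is affine in $y$, then the outer supremum in $p$ is attained.

III) If $d$ is finite, $\psi$ is piecewise polynomial and $B$ is affine in $x$, then the outer infimum in $d$ is attained.

**Proof of Theorem 2.** Statement (III) is (II) for $-L$ with the variables exchanged. We prove (I) and (II) by induction on $\dim P$. Both follow if Lemma 3 applies, as it does when $\dim P=0$. Otherwise there is a recession direction $u\ne0$ of $P$ along which every $L(\cdot,y)$ is non-decreasing.

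Let $\ell(y)$ be the slope of $L(\cdot,y)$ along $u$. It is finite, non-negative and convex on $Q$. For $x\in P$ and $y,y'\in Q$, the difference $L(x+\lambda u,y)-L(x+\lambda u,y')$ is a polynomial in $\lambda$, and its quotient by $\lambda$ tends to $\ell(y)-\ell(y')$. Hence, for all real $\lambda$,

$$B(x+\lambda u,y)-B(x+\lambda u,y')=B(x,y)-B(x,y')-\lambda\,[\ell(y)-\ell(y')].\tag{7}$$

Fixing $x$, $y'$ and $\lambda=1$, we see that $\ell$ is a polynomial on $Q$, and is affine if $B$ is affine in $y$. By concavity,

$$L(x+\lambda u,y)\ge L(x,y)+\lambda\ell(y),\qquad\lambda\ge0.\tag{8}$$

Put $F(x)=\inf_QL(x,\cdot)$, and let $Q'$ be the zero set of $\ell$ in $Q$. If $Q'$ is empty, then $\ell\ge\delta>0$ by Lemma 4(i). In that case (8) gives $d=+\infty$ and $F(x+\lambda u)\ge F(x)+\lambda\delta$. So $p=\pm\infty$, and both assertions hold.

Suppose now that $y_0\in Q'$. Subtract $B(x,y_0)$ from both $\phi$ and $B$. This changes neither $L$ nor the hypotheses of (I) and (II). After this change, $\phi=L(\cdot,y_0)-\psi(y_0)$ is concave with slope zero along $u$, and (7) gives

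$$B(x+\lambda u,y)=B(x,y)-\lambda\ell(y).\tag{9}$$

For $x\in P+Ru$ and $y\in Q'$, define

$$L_1(x,y)=\lim_{\lambda\to\infty}L(x+\lambda u,y)=\phi_u(x)+\psi(y)-B(x,y),$$

and put $F_1(x)=\inf_{Q'}L_1(x,\cdot)$. Both functions are constant along $u$. By Lemma 2 applied to $-\phi$, and by Lemma 4(i), the function $L_1$ on $P_u\times Q'$ satisfies the hypotheses of the theorem. Let $p_1$ and $d_1$ be its two values.

If $y\notin Q'$, then $\sup_PL(\cdot,y)=+\infty$ by (8). If $y\in Q'$, then $\sup_PL(\cdot,y)=\sup_{P_u}L_1(\cdot,y)$ by monotonicity. Thus $d=d_1$.

For $x\in P$ and $\lambda\ge0$, (9) gives

$$F(x+\lambda u)=\phi(x+\lambda u)+\inf_{y\in Q}\,[\psi(y)-B(x,y)+\lambda\ell(y)].\tag{10}$$

The function $\psi-B(x,\cdot)$ is convex and unramified on $Q$. By Lemma 4(ii), the right side of (10) increases to $F_1(x)$. Thus $p=p_1$, and (I) follows by induction.

Finally, assume the hypotheses of (II), and let $x\in P+Ru$. One of the polynomials in the list for $\phi$, say $\pi$, agrees with $\phi$ at $x+\lambda u$ for arbitrarily large $\lambda$. Since $\phi(x+\lambda u)$ has a finite limit, $\pi$ is constant on this line. Hence $\phi_u(x)=\pi(x)$, and by monotonicity $\phi(x+\lambda u)=\phi_u(x)$ for all large $\lambda$.

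In particular, $\phi_u$ is piecewise polynomial. By induction, $F_1(x)=p$ for some $x$, which we may translate along $u$ into $P$. The first term on the right of (10) reaches its limit at a finite $\lambda$, as just shown. So does the second, by Lemma 4(iii), because $\ell$ is affine. Therefore $F(x+\lambda u)=p$ for large $\lambda$. q.e.d.

**Proof of Theorem 1.** Take $P=R^m_+$, $Q=R^n_+$ and $B(x,y)=xAy$. By homogeneity, $\inf_QL(x,\cdot)$ equals $\phi(x)$ for $x\in X$ and $-\infty$ otherwise. Likewise, $\sup_PL(\cdot,y)$ equals $\psi(y)$ for $y\in Y$ and $+\infty$ otherwise. So $p$ and $d$ are the two sides of (2), and the exceptional case of Theorem 2(I) is $X=Y=\emptyset$. If both sets are non-empty, then $-\infty<p\le d<\infty$, and (II) follows from Theorem 2(II) and (III). q.e.d.

Some restriction is needed in Theorem 1(II): in the example of [6], $\phi$ is rational, $\psi$ is linear, and only the infimum is attained.

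For ordinary programs, take $Q=R^n_+$, $\psi=0$ and $B=\sum y_ig_i(x)$ in Theorem 2. Consider maximizing a concave unramified function on a polyhedron $P$, subject to constraints $g_i\le0$, where the $g_i$ are polynomials convex on $P$. If this program is feasible, it has no Lagrangian duality gap. If the $g_i$ are affine and the value is finite, Lagrange multipliers exist, whether or not the supremum is attained. Together with Theorem 5, this proves the assertion of the opening paragraph.

Three variations show the limits of these results.

i) *Poles cannot be allowed.* Keep $A$ and $\psi$ as in (3), and let $\phi$ be the upper semicontinuous extension, with values in $[-\infty,\infty)$, of the concave rational function $x_3-x_3^3/(x_1x_2)$. The two sides of (2) are again $0$ and $1$.

ii) *The number of rational pieces must be finite.* The function $\omega=\inf_{k\in Z}(2^kx_1+2^{-k}x_2)$ lies between $2\sqrt{x_1x_2}$ and $3\sqrt{x_1x_2}$, and may be used in (3).

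iii) *The polynomial $B$ cannot be replaced by a continuous rational function.* For $L=x_1-yx_1^2/(1+x_2)$, with $P=[0,1]\times R_+$ and $Q=R_+$, we have $p=0$ and $d=1$.

The first of the next two theorems extends to unramified functions the qualification-free calculus of polyhedral functions ([10], Theorems 20.1 and 23.8). The second shows that one fractional exponent, wherever it occurs, can be turned into a gap.

**Theorem 3.** Let $f$ and $g$ be convex and unramified on polyhedra $P_1,P_2\subset R^m$ with $P_1\cap P_2\ne\emptyset$, and extend them by $+\infty$. Then their conjugates satisfy

$$(f+g)^*(a)=\min_{y\in R^m}\,[f^*(a-y)+g^*(y)]\qquad\text{for all } a\in R^m,$$

and $\partial(f+g)(x)=\partial f(x)+\partial g(x)$ for all $x\in P_1\cap P_2$.

**Theorem 4.** Let $f$ be continuous and semialgebraic on a polyhedron, and suppose it is not unramified. Then there are an arc $\gamma$, Laurent polynomials $\pi_1,\pi_2$ and a number $\varepsilon>0$ with the following property. Put

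$$r=\pi_1\cdot(f\circ\gamma)+\pi_2,\qquad \omega(x_1,x_2)=x_2\,r(\min\{\varepsilon,x_1/x_2\}),$$

with $r(0)=0$ and $\omega(x_1,0)=0$. Then the data (3) satisfy A₁, both $X$ and $Y$ are non-empty, and (2) fails.

**Proof of Theorem 3.** Apply Theorem 2 to

$$L((x,x'),y)=ax-f(x)-g(x')-(x-x')y$$

on $(P_1\times P_2)\times R^m$. Here $p=(f+g)^*(a)>-\infty$, and $\sup L(\cdot,y)=f^*(a-y)+g^*(y)$. The formula follows from (I) and (III), attainment being trivial if $p=+\infty$.

If $a\in\partial(f+g)(x)$ and $y$ attains the minimum, then

$$[f(x)+f^*(a-y)-(a-y)x]+[g(x)+g^*(y)-yx]=0.$$

Both brackets are non-negative, so $a-y\in\partial f(x)$ and $y\in\partial g(x)$. The opposite inclusion always holds. q.e.d.

**Proof of Theorem 4.** Choose $\gamma$ with $f\circ\gamma\notin\mathcal M$. Let $ct^{k+\alpha}$ be the first term of its series with a fractional exponent, where $c\ne0$, $k$ is an integer and $0<\alpha<1$. Subtracting the preceding terms and dividing by $ct^k$ gives $r(t)=t^\alpha+\cdots$.

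Termwise differentiation shows that $r'>0$ and $r''<0$ on some interval $(0,\varepsilon]$. Thus $r(\min\{\varepsilon,t\})$ is continuous, non-negative, concave and bounded on $R_+$. Consequently $\omega$ is continuous, non-negative, concave and positively homogeneous. It satisfies (4), since $\omega(0,x_2)=0$ and $\omega\sim x_1^\alpha x_2^{1-\alpha}$ when $x_1>0$ and $x_2\to\infty$. The computation following (4) applies. q.e.d.

Theorem 4 concerns the class as a whole. A particular pair $\phi,\psi$ may of course violate U and still satisfy (2).

It remains to verify U for the functions named earlier. The test involves only the equation that the function satisfies. The middle step of its proof is Rellich's argument for the analyticity of eigenvalues [9].

**Theorem 5.** Let $f$ be continuous on a polyhedron $P\subset R^m$, and suppose that $W(x,f(x))=0$ on $P$ for a real polynomial $W(x,z)$. Let $q(x)$ be the leading coefficient of $W$ in $z$. Suppose that $q$ does not vanish identically on $P$, and that $W(x,\cdot)$ has only real roots for every $x\in R^m$ with $q(x)\ne0$. Then $f$ is unramified.

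**Proof.** The set $P\cap\{q\ne0\}$ is dense in $P$. It can be divided into finitely many connected semialgebraic sets, over each of which the distinct roots of $W$ are continuous semialgebraic functions with disjoint graphs ([3], §2.3). On each of these sets, $f$ coincides with one root. Taking the closure of the graph shows that $f$ is semialgebraic.

Let $\gamma$ be an arc in $P$ with $q\circ\gamma\ne0$ in $\mathcal M$, and write $f(\gamma(t))=\sum c_jt^{j/k}$. The function

$$W\Big(\gamma(s^k),\ \sum c_js^j\Big)$$

is meromorphic near $s=0$ and vanishes for small $s>0$, so it vanishes identically. Take $s=\rho e^{i\pi/k}$ with $\rho>0$ small. Then $\gamma(s^k)=\gamma(-\rho^k)$ is a point of $R^m$ at which $q\ne0$, so the root $\sum c_js^j$ is real. Thus

$$\sum c_j\rho^j\sin(\pi j/k)=0$$

for all small $\rho>0$. It follows that $c_j=0$ unless $k$ divides $j$, and so $f\circ\gamma\in\mathcal M$.

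Now let $\gamma$ be any arc in $P$. Choose $\bar x\in P$ with $q(\bar x)\ne0$. The expression $q((1-\sigma)\gamma+\sigma\bar x)$ is a polynomial in $\sigma$ over the field $\mathcal M$, and it is non-zero at $\sigma=1$. So $\sigma=t^N$ is a root for only finitely many $N$. Put

$$w(t,\sigma)=f((1-\sigma)\gamma(t)+\sigma\bar x),\qquad 0<\sigma<1.$$

By the preceding paragraph, $w(t,t^N)\in\mathcal M$ for all large $N$. By continuity, $w(t,\sigma)\to f(\gamma(t))$ as $\sigma\to0+$. Lemma 1 gives $f\circ\gamma\in\mathcal M$. q.e.d.

Suppose that $f$ is continuous and agrees, at each point of a dense subset of $P$, with one of finitely many quotients of polynomials $p_i/q_i$, where no $q_i$ vanishes identically on $P$. Then Theorem 5 applies with $W=\prod(q_iz-p_i)$. For the Euclidean norm take $W=z^2-\sum x_i^2$, and for the eigenvalues of a symmetric matrix take its characteristic polynomial. All these functions and their compositions are therefore unramified. The equation $z^2=x_1x_2$, which produced the gap in (3), fails the test because its roots become imaginary just outside the orthant.
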